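# A Cosecant Law for Smoothness-Aware Quantization in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressors built from local smoothness matrices reduce the communication needed for distributed training. We determine how large this reduction can be, for arbitrary matrices $\mathbf L_1,\dots,\mathbf L_n$. The cost of node $i$ is governed by
$$\mathcal R_i=\tfrac14\sum_j(1+\csc\theta_{ij}),$$
where the $\theta_{ij}$ are regularized principal angles between $\mathbf L_i$ and the sum of the other matrices. We give a method in which every node $i$ sends $O(\mathcal R_i\log\frac1\varepsilon)$ bits. For models with a growing number of outputs, the cost per output drops to $\mathcal R_i\log_2\frac1\varepsilon+O(1)$. In that regime, no interactive protocol with bounded communication per output can lower the leading term of even one node by more than a factor of two. For two nodes, our total is exactly optimal to leading order. The answer depends on the relative position of the matrices, and it can be arbitrarily smaller than bounds based on their individual spectra.

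## 1 Introduction

**1.1. Distributed training.** We consider $n\ge2$ nodes solving
$$\min_{x\in\mathbb R^{d\times m}} f(x)+\frac\mu2\|x\|^2,\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where $\mu>0$, $\|\cdot\|$ is the Frobenius norm, and only node $i$ knows $f_i$. The usual vector model is $m=1$. Larger $m$ arises in multi-class and multi-task learning.

Communication is interactive, with shared and private randomness. The transcript and the shared randomness determine who sends the next bit, when to stop, and the output $\hat x$. The server relays each bit to all nodes. As in Wang, Safaryan and Richtárik (2022), only the uplink is charged.

**1.2. From individual matrices to their relative position.**

**Definition 1 (Matrix smoothness).** For $\mathbf L\succeq0$, write $\|x\|_{\mathbf L}^2=\operatorname{tr}(x^\top\mathbf Lx)$. A differentiable $\phi$ is $\mathbf L$-smooth if $\phi(x+u)\le\phi(x)+\langle\nabla\phi(x),u\rangle+\frac12\|u\|_{\mathbf L}^2$ for all $x,u$.

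Safaryan, Hanzely and Richtárik (2021) used local smoothness matrices to design sparsifiers, including those of the accelerated method ADIANA+. Wang et al. (2022), our starting point, extended the approach to general unbiased compressors and designed two quantizers. Yue et al. (2023) and Omiya et al. (2026) exploit a global smoothness matrix through shared random sketches.

These works do not identify the best possible cost. The bit lower bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) do not capture polynomial dependence on conditioning. Those of He, Huang and Yuan (2023) do, but for linear-span methods under scalar smoothness. Angles between local data spaces appear in the analysis of particular linear solvers by Velasevic et al. (2023), who use the smallest angle between two nodes.

*Given $\mathbf L_1,\dots,\mathbf L_n$, how many bits must each node send when both the method and the compressor are unrestricted?*

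**Definition 2 (Angles and rates).** Let $r_i=\operatorname{rank}\mathbf L_i$, $\mathbf L_{-i}=\sum_{k\ne i}\mathbf L_k$ and $\mathbf H(\mathbf L)=\mathbf L(\mathbf L+n\mu\mathbf I)^{-1}$. For $j\le r_i$, define $\theta_{ij}\in(0,\frac\pi2]$ by letting $\cos^2\theta_{ij}$ be the $j$th largest eigenvalue of $\mathbf H(\mathbf L_i)\mathbf H(\mathbf L_{-i})$. Put
$$t_{ij}=\frac1{\sin\theta_{ij}},\qquad \mathcal R_i=\frac14\sum_{j=1}^{r_i}(1+t_{ij}).$$

**Table 1.** Communication per output, with $\log_2\frac1\varepsilon$ omitted. Here $L_{\max}=\max_i\lambda_{\max}(\mathbf L_i)$, and $\nu,\nu_1$ are recalled in Section 3.3.

| Result | Communication | Scope |
|---|---|---|
| Wang et al. (2022) | $\widetilde O(nd+(\frac dn+1)\frac{L_{\max}}\mu)$ bits in total | $\nu,\nu_1=O(1)$ |
| Yue et al. (2023) | $\widetilde O(\operatorname{tr}\mathbf L^{1/2}/\sqrt\mu)$ floats per node | quadratic objective with Hessian $\mathbf L$ |
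| Theorem 2 | $O(\mathcal R_i)$ bits from node $i$ | all matrices, all $m$ |
| Theorem 3 | $\mathcal R_i$ bits from node $i$ | all matrices, $m\to\infty$ |
| Theorem 4(i) | at least $\frac12\mathcal R_i$ bits from node $i$ | protocols with $O(m)$ bits, $m\to\infty$ |
| Theorem 4(ii) | at least $\mathcal R_1+\mathcal R_2$ bits in total | $n=2$, $m\to\infty$ |

## 2 Summary of Contributions

**2.1. A method that charges each node for its own angles.** We construct a linearly convergent method for arbitrary unbiased compressors. In suitable coordinates, compression noise in direction $j$ of node $i$ has weight exactly $2+2t_{ij}$ (Theorem 1). The matrices may be singular and need not commute.

**2.2. Two quantizers.** A scalar quantizer with self-adjusting steps attains $O(\mathcal R_i)$ in every dimension without transmitting any floats (Theorem 2). A vector quantizer attains the constant in $\mathcal R_i$ (Theorem 3).

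**2.3. A matching lower bound for every tuple of matrices.** Theorem 4 covers biased, nonlinear and adaptive encodings, unlimited local computation, and any number of rounds. Thus one method is within a factor of two of optimal for all nodes simultaneously.

## 3 A Smoothness-Aware Method with General Compressors

**Assumption 1.** Each $f_i$ is convex, nonnegative and $\mathbf L_i$-smooth, with $\mathbf L_i\ne0$. We normalize $f(0)\le1$. The matrices and $\mu$ are public.

Let $x^*$ solve (1). A protocol is *$\varepsilon$-accurate* if $\mu\,\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on every such instance. Let $B_i$ be the supremum, over instances, of the expected number of bits sent by node $i$.

**3.1. Balanced dual coordinates.** Factor $\mathbf L_i/(n\mu)=A_i^\top A_i$ with $A_i\in\mathbb R^{r_i\times d}$. Stack the $A_i$ into $A$, and let $M=I+AA^\top$. Appendix B.1 establishes two facts.

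First, there is an invertible block-diagonal matrix $S=\operatorname{Diag}(S_1,\dots,S_n)$ such that $N=S^\top MS$ satisfies
$$N_{ii}=(N^{-1})_{ii}=\operatorname{Diag}(t_{i1},\dots,t_{ir_i}).\tag{2}$$
Each $S_i$ is a balancing transformation in the sense of control theory (Laub et al., 1987).

Second, $f_i(x)=n\mu\,\psi_i(A_ix)$ for a convex $1$-smooth function $\psi_i$. Let $\psi_i^*$ be its conjugate and set $g_i(y)=\psi_i^*(S_iy)-\frac12\|S_iy\|^2$. Then $g_i$ is closed and convex, and $x^*=-A^\top Sy^*$, where
$$y^*=\arg\min_y\ \tfrac12\|y\|_N^2+\sum_ig_i(y_i).\tag{3}$$

**3.2. The method.**

> **Algorithm 1.** Start from $y^0=0$. For $k=0,1,\dots$:
> 1. Node $i$ computes $\rho_i^k=y_i^k-\operatorname{prox}_{g_i}\big(y_i^k-(Ny^k)_i\big)$.
> 2. It sends $\hat\rho_i^k=\mathcal C_i^k(\rho_i^k)$.
> 3. The server sets $y^{k+1}=y^k-\gamma(I+N^{-1})\hat\rho^k$ and $x^{k+1}=-A^\top Sy^{k+1}$.

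Without compression, this is a projection-contraction step (He, 1994; Solodov and Tseng, 1996) in the metric $N$. Acceleration through large proximal steps also appears in Defazio (2016). The point of our coordinates is that noise is measured in the metric
$$W=N+2I+N^{-1}.$$
By (2), its diagonal blocks are diagonal matrices with entries $w_{ij}=2+2t_{ij}$. Write $\Lambda=\lambda_{\max}(W)\ge4$.

Following Wang et al. (2022), let $\mathcal L(\mathcal C,\mathbf L)$ be the least $\mathcal L$ such that $\mathbb E\|\mathcal C(x)-x\|_{\mathbf L}^2\le\mathcal L\|x\|^2$ for all $x$.

**Theorem 1.** Let the $\mathcal C_i^k$ be independent copies of unbiased compressors $\mathcal C_i$, and let $\mathcal L_{\max}=\max_i\mathcal L(\mathcal C_i,W_{ii})$. If $0<\gamma\le2/(\Lambda+\mathcal L_{\max})$, then
$$\mu\,\mathbb E\|x^k-x^*\|^2\le2(1-2\gamma)^k.$$

**3.3. Baselines.** Since $0\preceq\mathbf H(\mathbf L)\preceq\mathbf I$, monotonicity of eigenvalues gives
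$$t_{ij}^2\le1+\frac{\min\{\lambda_j(\mathbf L_i),\lambda_j(\mathbf L_{-i})\}}{n\mu},\qquad\text{so}\qquad \mathcal R_i\le\frac{r_i}2+\frac{\operatorname{tr}\mathbf L_i^{1/2}}{4\sqrt{n\mu}}.\tag{4}$$

- **DIANA+.** Wang et al. use $\nu=\sum_i\lambda_{\max}(\mathbf L_i)/L_{\max}$ and $\nu_1=\max_i\big(\operatorname{tr}\mathbf L_i/\max_j(\mathbf L_i)_{jj}\big)$. By (4) and Cauchy–Schwarz, $\sum_i\mathcal R_i\le\frac{nd}2+\frac14\sqrt{\nu\nu_1dL_{\max}/\mu}$. Their bound is linear in $L_{\max}/\mu$.

- **ADIANA+.** With sampling probabilities at most $\frac12$, its guarantee charges node $i$ at least order $d+\sum_j\sqrt{(\mathbf L_i)_{jj}/(n\mu)}$ floats. This dominates (4), because $\sum_j\sqrt{\mathbf L_{jj}}\ge\operatorname{tr}\mathbf L^{1/2}$.

- **Spectral bounds.** Inequality (4) can itself be loose by an unbounded factor. The matrix $\mathbf H(\mathbf L)$ is dominated by the projection onto the range of $\mathbf L$. Hence $\mathcal R_i$ stays bounded as $\mu\to0$ whenever the ranges of $\mathbf L_i$ and $\mathbf L_{-i}$ intersect trivially. This holds for overparameterized linear models with linearly independent data.

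For example, take $n=2$ and $\mathbf L_i=a_ia_i^\top$ with unit vectors $a_i$. Then $\cos\theta=|\langle a_1,a_2\rangle|/(1+2\mu)$. Rotating $a_2$ changes neither spectrum, but moves the cost from $\Theta(1)$ to $\Theta(\mu^{-1/2})$ for small $\mu$.

## 4 Quantization

**4.1. Quantization with self-adjusting steps.** Index the scalar entries of the residuals by $a$. If $a$ lies in row $j$ of node $i$, set $w_a=w_{ij}$ and initialize a public step $h_a>0$ by $h_a^2=2w_a/(\mu nmr_i)$.

In each iteration, shared coins select each entry independently with probability $\pi_a=w_a/\Lambda$. An unselected entry has $\hat\rho_a=0$. For a selected entry, the node rounds $\rho_a/h_a$ without bias to an adjacent integer $\ell$. It sends a sign and the Elias gamma code of $|\ell|+1$. Everyone then sets
$$\hat\rho_a=\frac{h_a\ell}{\pi_a},\qquad h_a\leftarrow h_a\sqrt{\frac{1+\ell^2}2}.$$
Adapting a step from the last codeword goes back to Jayant (1973). This particular rule makes the code lengths telescope.

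**Theorem 2.** Let $m\ge1$ and $\varepsilon\le1/n$. With this quantizer and $\gamma=1/(2\Lambda)$, Algorithm 1 is $\varepsilon$-accurate after $\lceil\Lambda\ln\frac3\varepsilon\rceil$ iterations, and
$$B_i\le32\,m\,\mathcal R_i\ln\frac4\varepsilon\qquad\text{for all }i.$$
If instead $f$ is $\mu$-strongly convex and is minimized without the regularizer, a restarted version has $B_i=O(m\mathcal R_i\log\frac1\varepsilon)$, with a universal constant.

**4.2. Row quantization.** For large $m$ we quantize each row with a shared random spherical code, as in rate-distortion theory (see Albasyoni et al., 2020, for gradients). Row $j$ of node $i$ receives a rate approximately proportional to $w_{ij}$.

From now on, $C$ denotes a constant depending only on $\mathbf L_1,\dots,\mathbf L_n$ and $\mu$.

**Theorem 3.** For every $\varepsilon\in(0,1)$ and all large $m$, Algorithm 1 with row quantization gives an $\varepsilon$-accurate protocol, and
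$$\limsup_{m\to\infty}\frac{B_i}m\le\mathcal R_i\log_2\frac1\varepsilon+C\qquad\text{for all }i.$$

## 5 Lower Bounds for Arbitrary Protocols

**Theorem 4.** Fix $\mathbf L_1,\dots,\mathbf L_n$, $\mu$ and $\varepsilon\in(0,1)$. Consider any sequence of $\varepsilon$-accurate protocols with $\sum_kB_k=O(m)$.

(i) For every node $i$,
$$\liminf_{m\to\infty}\frac{B_i}m\ \ge\ \sum_{j=1}^{r_i}\frac{(1+t_{ij})^2}{8t_{ij}}\log_2\frac1\varepsilon-C\ \ge\ \frac{\mathcal R_i}2\log_2\frac1\varepsilon-C.$$

(ii) If $n=2$, then
$$\liminf_{m\to\infty}\frac{B_1+B_2}m\ge(\mathcal R_1+\mathcal R_2)\log_2\frac1\varepsilon-C.$$

Both bounds hold already for quadratic losses.

The constant in $O(m)$ is arbitrary and does not affect $C$. Part (i) needs some restriction of this kind, since otherwise the other nodes could describe their losses to node $i$.

The hard instance hides a chain between two parties, as in the round lower bounds of Arjevani and Shamir (2015). Our chain is generated by two random reflections. We show that, after any protocol, their posterior means act along the chain as an almost triangular pair. A determinant inequality for triangular pairs then converts accuracy into information.

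---

# Appendix

## A Conclusions and Limitations

The angles of Definition 2 determine each node's communication up to a factor of two. The result has the following limits.

- The lower bound is asymptotic in $m$, with no explicit threshold. For small $m$, other methods may be cheaper.
- Each $B_i$ is a worst case for that node. Theorem 4 therefore bounds the sum of budgets assigned to nodes in advance. For $n\ge3$, it does not show that a single instance forces all these costs at once.
- Distributing the matrices and the downlink are not charged. The method uses exact local proximal steps, and we do not claim that its number of rounds is optimal.
- We do not treat general nonsmooth regularizers, and we report no experiments.

## B Proofs for Section 3

### B.1 Balanced coordinates

Split $M$ into the block of node $i$, indexed by $1$, and the remaining block, indexed by $2$. Let $Z=M_{11}^{-1/2}M_{12}M_{22}^{-1/2}$. We have
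$$A_1^\top M_{11}^{-1}A_1=\mathbf H(\mathbf L_i),\qquad A_2^\top M_{22}^{-1}A_2=\mathbf H(\mathbf L_{-i}),$$
so $ZZ^\top$ has eigenvalues $\cos^2\theta_{ij}$. The Schur complement formula gives
$$M_{11}^{1/2}(M^{-1})_{11}M_{11}^{1/2}=(I-ZZ^\top)^{-1}=OT^2O^\top,$$
where $O$ is orthogonal and $T=\operatorname{Diag}(t_{ij})_j$. Taking $S_i=M_{11}^{-1/2}OT^{1/2}$ proves (2).

If $A_iu=0$, convexity and smoothness make $s\mapsto f_i(x+su)$ affine. Nonnegativity then makes it constant. Hence $f_i(x)=n\mu\,\psi_i(A_ix)$, where $\psi_i(z)=f_i(A_i^\dagger z)/(n\mu)$ is convex, nonnegative and $1$-smooth. Its conjugate is $1$-strongly convex, so $g_i$ is closed and convex.

Put $z_i^*=\nabla\psi_i(A_ix^*)$ and $y^*=S^{-1}z^*$. Optimality in (1) gives $x^*=-A^\top z^*$. Since $A_ix^*\in\partial\psi_i^*(z_i^*)$ and $A_ix^*-z_i^*=-(Mz^*)_i$, we get $-(Ny^*)_i\in\partial g_i(y_i^*)$. This proves (3).

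Using $\|\nabla\psi_i\|^2\le2\psi_i$ and $f(x^*)+\frac\mu2\|x^*\|^2\le1$, we also obtain
$$\|y^*\|_N^2=\|z^*\|^2+\|x^*\|^2\le\frac2\mu,\qquad\|x^k-x^*\|\le\|y^k-y^*\|_N.\tag{5}$$

### B.2 Proof of Theorem 1

Let $e=y-y^*$. By the definition of the proximal map, $\rho_i-(Ny)_i\in\partial g_i(y_i-\rho_i)$. Monotonicity of subdifferentials gives $\langle\rho-Ne,e-\rho\rangle\ge0$, that is,
$$\langle(I+N)e,\rho\rangle\ge\|e\|_N^2+\|\rho\|^2.\tag{6}$$
Note that $(I+N^{-1})N(I+N^{-1})=W$. Expanding the square and using (6), for messages that are conditionally unbiased and independent across nodes,
$$\mathbb E\|e^+\|_N^2\le(1-2\gamma)\|e\|_N^2-(2\gamma-\gamma^2\Lambda)\|\rho\|^2+\gamma^2\sum_i\mathbb E\|\hat\rho_i-\rho_i\|_{W_{ii}}^2.\tag{7}$$
The last sum is at most $\mathcal L_{\max}\|\rho\|^2$. Iterate and apply (5). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Let $\Phi=\|e\|_N^2+\sum_ah_a^2/(2w_a)$, so that $\Phi_0\le3/\mu$. Unbiased rounding gives $\mathbb E(h_a\ell)^2\le\rho_a^2+h_a^2/4$, and $\pi_a=2\gamma w_a$. Therefore:

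- entry $a$ contributes at most $\frac\gamma2(\rho_a^2+\frac14h_a^2)$ to the noise term in (7);
- the expected change of $h_a^2/(2w_a)$ is at most $\gamma(\frac12\rho_a^2-\frac38h_a^2)$.

The total coefficient of $\rho_a^2$ is negative. Since $w_a\ge4$,
$$\mathbb E\Phi^+\le\Phi-2\gamma\|e\|_N^2-\frac\gamma4\sum_ah_a^2\le(1-2\gamma)\Phi.$$
After $K=\lceil\Lambda\ln\frac3\varepsilon\rceil$ iterations, $\mu\,\mathbb E\Phi_K\le\varepsilon$.

One transmission costs at most
$$2\log_2(|\ell|+1)+2\le4+\log_2\frac{1+\ell^2}2=4+\log_2\frac{(h_a^+)^2}{h_a^2}$$
bits. Entry $a$ is sent $\pi_aK\le w_a\ln\frac4\varepsilon$ times in expectation, and the weights of node $i$ sum to $8m\mathcal R_i$. The constant terms therefore give the stated bound.

The logarithms telescope. By Jensen's inequality, their expected sum over the $mr_i$ entries of node $i$ is at most $mr_i\log_2(n\mu\,\mathbb E\Phi_K)\le0$.

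For the last assertion, let $x^\circ$ minimize $f$, and let $x(c)$ minimize $f+\frac\mu2\|\cdot-c\|^2$. Strong convexity gives $\|x(c)-x^\circ\|\le\frac12\|c-x^\circ\|$. The dual problem is (3) with $\langle S_i^\top A_ic,y_i\rangle$ subtracted from $g_i$, and $x(c)=c-A^\top Sy^*(c)$. Monotonicity gives $\|y^*(c)-y^*(c')\|_N\le\|c-c'\|$.

Start with $c=0$ and run epochs of $\lceil5\Lambda\rceil$ iterations. After each epoch, replace $c$ by $c-A^\top Sy$, keeping $y$ and the steps. At the start of an epoch, let $\alpha^2=\mathbb E\|c-x^\circ\|^2$ and $\beta^2=\mathbb E\Phi$. Both are initially at most $3/\mu$. As $e^{-5/2}\le\frac1{12}$, the triangle inequality gives
$$\alpha^+\le\frac\alpha2+\frac\beta{12},\qquad\beta^+\le\frac\beta{12}+\alpha+\alpha^+\le\frac{3\alpha}2+\frac\beta6.$$
Thus $6\alpha+\beta$ contracts by a factor of $\frac34$. After $O(\log\frac1\varepsilon)$ epochs we have $\alpha^2,\beta^2\le\varepsilon/\mu$, and the same bit count applies. ∎

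### C.2 Proof of Theorem 3

Set $\mathcal L=1+\ln\frac1\varepsilon$ and $\gamma=2/(\Lambda+\mathcal L+1)$. For a row $\rho\in\mathbb R^m$ of weight $w$, let $\beta=\frac12\log_2(1+w/\mathcal L)$. Draw $2^{\lceil\beta m\rceil}$ fresh, shared, independent uniform unit vectors. The node sends the index of the vector $s$ that maximizes $\langle s,\rho\rangle$. It also sends an independent unbiased rounding $\hat r$ of $\|\rho\|$ to the grid $\frac1m\mathbb Z$.

By symmetry, $\mathbb Es=a_m\rho/\|\rho\|$ for a public number $a_m$. A spherical cap $\{s_1\ge\tau\}$ with fixed $\tau\in(0,1)$ has measure $(1-\tau^2)^{m/2+o(m)}$. Hence $\liminf a_m^2\ge1-2^{-2\beta}=w/(w+\mathcal L)$.

The estimate $\hat\rho=\hat rs/a_m$ is unbiased, and for large $m$,
$$w\,\mathbb E\|\hat\rho-\rho\|^2\le(\mathcal L+1)\|\rho\|^2+O(m^{-2}).$$
By (5) and (7), $K=\lceil\frac1{2\gamma}\ln\frac4\varepsilon\rceil$ iterations give accuracy $\varepsilon/2+o(1)$.

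Inequality (6) bounds the residual by $\|(I+N)e\|$, so Elias coding of each norm costs $O(\log m)$ expected bits. The cost of the row, divided by $m$, therefore tends to
$$K\beta\le\Big(\frac{\Lambda+\mathcal L+1}4\ln\frac4\varepsilon+1\Big)\frac w{2\mathcal L\ln2}\le\frac w8\log_2\frac1\varepsilon+C.$$
Sum over the rows of node $i$. ∎

## D Proofs for Section 5

Information is measured in nats, and $\operatorname{Var}$ of a vector is the trace of its covariance. We take $m$ even, since one column can be ignored. Notation in D.1–D.4 is local to those sections.

A *random reflection* is $O\operatorname{Diag}(I_{m/2},-I_{m/2})O^\top$ with $O$ Haar distributed. Alice and Bob hold independent random reflections $U$ and $V$. Fix a unit vector $b$ and $p\in[0,1)$, and define $u,v$ by
$$u=b+pVv,\qquad v=Uu.\tag{8}$$
Let $\Pi$ be the transcript of a protocol, including its shared coins. Private coins are allowed. We use the standard rectangle property: given any partial transcript, the two parties' inputs and private coins remain independent.

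**Proposition 5.** Fix $\varepsilon>0$, and let $I_A=I(U;\Pi)/m$ and $I_B=I(V;\Pi)/m$. Suppose that $I_A+I_B=O(1)$ as $m\to\infty$ and that $\mathbb E\operatorname{Var}((u,v)\mid\Pi)\le\varepsilon$. Then
$$\liminf I_A\ge\frac{\ln(1/\varepsilon)}{2(1-p^2)}-C_p.$$
If $p>0$, then also
$$\liminf(I_A+I_B)\ge\frac{\ln(1/\varepsilon)}{1-p}-C_p.$$
Here $C_p$ depends only on $p$.

### D.1 Information in a posterior mean

Write $J(X)=-\frac12\ln\det(I-X^\top X)$, and let $P_E$ be the orthogonal projection onto $E$.

**Lemma 6.** Let a law on reflections have mean $\bar U$ and relative entropy $D$ with respect to the law of a random reflection. For a universal constant $C_0$:

(a) $\|\bar U\|_F^2\le C_0D/m$.

(b) If $E\perp F$ and $\dim(E\oplus F)\le k<m/2-1$, then
$$D\ge(m-2k-2)\,J(P_F\bar UP_E)-C_0k^2\ln m.$$

*Proof.* Both parts use the variational inequality $D\ge\mathbb E\varphi-\ln\mathbb E_0e^\varphi$, where $\mathbb E_0$ refers to the random reflection.

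(a) The function $\langle\Theta,U\rangle$ has $\mathbb E_0$-mean zero and is $2\|\Theta\|_F$-Lipschitz in $O\in SO(m)$. This group satisfies a logarithmic Sobolev inequality with constant $O(1/m)$ (Meckes, 2019, Chapter 5). Hence
$$\ln\mathbb E_0e^{\langle\Theta,U\rangle}\le\frac{C_0\|\Theta\|_F^2}{4m}.\tag{9}$$
Take $\Theta=2m\bar U/C_0$.

(b) We may assume that the dimension equals $k$. Let $Z$ be the compression of $U$ to $E\oplus F$. Under $\mathbb E_0$, the matrix $(I+Z)/2$ has the matrix beta law with parameters $(m/4,m/4)$ (Muirhead, 1982, Section 3.3). So $Z$ has density proportional to $\det(I-Z^2)^a$ on the unit operator-norm ball of symmetric matrices, where $a=(m-2k-2)/4$.

Restricting the normalizing integral to the ball of radius $m^{-1/2}$ gives $\mathbb E_0\det(I-Z^2)^{-a}\le e^km^{k(k+1)/4}$.

The function $\varphi(Z)=-a\ln\det(I-Z^2)$ is convex. It is also invariant under $Z\mapsto-\Sigma Z\Sigma$, where $\Sigma=P_E-P_F$. Averaging $\mathbb EZ$ with its image under this map deletes the two diagonal blocks. Therefore $\mathbb E\varphi(Z)\ge\varphi(\mathbb EZ)\ge4aJ(P_F\bar UP_E)$. ∎

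### D.2 Closed words vanish

We first add messages that keep all conditional variances small. The idea is related to correlation rounding (Raghavendra and Tan, 2012) and density restoration (Göös et al., 2017).

Put $\eta=m^{-1/2}$. After each of her bits, Alice repeats the following while some unit vectors $z,w$ satisfy $\operatorname{Var}(z^\top Uw\mid\text{public history})>\eta$. She selects such a pair by a public rule, standardizes $z^\top Uw$ by its conditional mean and variance, and announces the nearest integer in signed unary code. Bob does the same for $V$.

Each extra message has conditional expected length at most four bits. It leaves at most a quarter of the selected variance. It therefore raises the expected squared Frobenius norm of the speaker's posterior mean by at least $3\eta/4$.

These squared norms are at most $m$, so the expected number $\mathcal N$ of extra messages is finite. Given $\Pi$, the extra messages form a prefix-free string. They thus add at most $3\mathcal N$ nats about either input. Lemma 6(a) yields
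$$\tfrac34\eta\mathcal N\le C_0(I_A+I_B+6\mathcal N/m),$$
so $\mathcal N=O(\sqrt m)$.

The extension changes $I_A$ and $I_B$ by $o(1)$ and cannot increase the expected conditional variance. From now on, $\Pi$ is the extended transcript.

Let $\mathcal F_s$ be the history after $s$ original bits and their extra messages. Let $U_s,V_s$ be the posterior means, with final values $\bar U,\bar V$. These martingales start at zero, and only one of them moves at each step. Moreover,
$$\mathbb E\|\bar U\|_F^2+\mathbb E\|\bar V\|_F^2=O(1),\qquad\operatorname{Var}(z^\top Uw\mid\mathcal F_s)\le\eta\tag{10}$$
for all unit $z,w$, and the same variance bound holds for $V$. At $s=0$ it follows from (9).

**Lemma 7.** For each fixed $k\ge2$, $\operatorname{tr}(\bar V\bar U)^k\to0$ in probability. The same holds for $b^\top\omega b$, where $\omega$ is any fixed nonempty alternating product of $\bar U$ and $\bar V$.

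*Proof.* Fix $K$, and let $\tau$ be the first time that $\|U_s\|_F^2+\|V_s\|_F^2>K$. By Doob's inequality, $\Pr(\tau<\infty)=O(1/K)$. Put
$$\Delta_s=U_{s+1}-U_s,\qquad G_s=[\,b\ \ V_s\,],\qquad e_s=\|G_s^\top\Delta_sG_s\|_F.$$

Let $\tau_0=0$, and let $\tau_{l+1}$ be the first $s>\tau_l$ with $\|V_s-V_{\tau_l}\|_F>\eta^{1/4}$. By orthogonality of martingale increments, the expected number of finite $\tau_l$ is $O(\eta^{-1/2})$. For $\tau_l\le s<\tau_{l+1}$,
$$e_s\le\|G_{\tau_l}^\top\Delta_sG_{\tau_l}\|_F+3\eta^{1/4}\|\Delta_s\|_F.$$
Applying (10) to the singular vectors of $G_{\tau_l}$ gives
$$\mathbb E\Big[\sum_{s\ge\tau_l}\|G_{\tau_l}^\top\Delta_sG_{\tau_l}\|_F^2\ \Big|\ \mathcal F_{\tau_l}\Big]\le\eta\|G_{\tau_l}\|_F^4.$$
On $\{\tau_l<\tau\}$ the right side is at most $\eta(K+1)^2$. Since $\mathbb E\sum_s\|\Delta_s\|_F^2=O(1)$, we conclude that $\mathbb E\sum_{s<\tau}e_s^2=O_K(\eta^{1/2})$.

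Now evaluate either expression of the lemma at $(U_s,V_s)$, and expand its increment at a step of Alice. Every occurrence of $\Delta_s$ has $V_s$ or $b$ on each side, cyclically in the case of the trace.

For $s<\tau$, the terms linear in $\Delta_s$ have conditional mean zero and size $O_K(e_s)$. For the trace this uses $k\ge2$, which leaves a factor $U_s$ of Frobenius norm at most $\sqrt K$. The sum of these terms tends to zero in $L^2$.

The remaining terms have size $O(e_s\|\Delta_s\|_F)$. Their sum tends to zero in $L^1$ by Cauchy–Schwarz. Bob's steps are symmetric. Finally, let $K\to\infty$. ∎

### D.3 A triangular model of the posterior

The next estimate follows from Carleman's (1921) resolvent inequality. We include the proof.

**Lemma 8.** If $\|Z\|_{\rm op}\le1$ and $\|Z\|_F^2\le K$, then for every integer $T\ge1$,
$$\|Z^T\|_{\rm op}\le\sqrt e\,(eK/T)^{T/2}+\exp\Big(\sum_{k=2}^T|\operatorname{tr}Z^k|\Big)-1.$$

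*Proof.* The operator norm of $\operatorname{adj}(I-\zeta Z)$ is the product of the $m-1$ largest singular values of $I-\zeta Z$. Since $s^2\le e^{s^2-1}$, its square is at most $\exp(\|I-\zeta Z\|_F^2-m+1)$. Hence the entire function $\Psi(\zeta)=e^{\zeta\operatorname{tr}Z}\operatorname{adj}(I-\zeta Z)$ has norm at most $e^{(1+K|\zeta|^2)/2}$.

Cauchy's estimate on $|\zeta|^2=T/K$ bounds its $T$th Taylor coefficient by $\sqrt e(eK/T)^{T/2}$. Near zero,
$$\Psi(\zeta)=\exp\Big(-\sum_{k\ge2}\frac{\zeta^k\operatorname{tr}Z^k}k\Big)\sum_{k\ge0}\zeta^kZ^k.$$
So that coefficient differs from $Z^T$ by at most $\exp(\sum_{k=2}^T|\operatorname{tr}Z^k|)-1$. ∎

A *causal pair* consists of orthogonal subspaces $E\ni b$ and $F$, and maps $X:E\to F$ and $Y:F\to E$ of operator norm less than one, with the following property. The space $E\oplus F$ has an ordered orthonormal basis, drawn from $E\cup F$ and starting with $b$, such that $X$ and $Y$ send each basis vector into the span of later ones.

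**Lemma 9.** Fix $K\ge1$ and $\delta\in(0,\frac12]$. With probability at least $1-O(1/K)-o(1)$, there is a causal pair whose dimension is bounded in terms of $K$ and $\delta$, and which satisfies
$$\|\bar U|_E-X\|_{\rm op}\le2\delta,\qquad J(X)\le J(P_F\bar UP_E)+\delta^2K,$$
$$\|\bar V|_F-Y\|_{\rm op}\le2\delta,\qquad J(Y)\le J(P_E\bar VP_F)+\delta^2K.$$

*Proof.* Work on the event $\|\bar U\|_F^2,\|\bar V\|_F^2\le K$. Put $\Gamma=6/\delta^2$, and fix $T$ with $\Gamma^{2T}\sqrt e(eK/T)^{T/2}\le\frac12$. Define $z_0=b$, $z_1=\bar Uz_0$, $z_2=\bar Vz_1$, and so on. Lemmas 7 and 8 give $\Gamma^{2T}\|z_{2T}\|\le\frac12+o(1)$ in probability.

*Orthogonalization.* By Lemma 7, inner products between different families among
$$\{z_0\},\qquad\{z_2,z_4,\dots,z_{2T-2}\},\qquad\{z_1,z_3,\dots,z_{2T-1}\}$$
tend to zero. Replace the Gram matrix of these vectors by its block-diagonal part. By polar decomposition and continuity of the matrix square root, the new Gram matrix is realized after moving each vector by $o(1)$. A rotation by $o(1)$ restores $z_0=b$.

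Let $G$ and $H$ have the modified vectors $\Gamma^lz_l$ as columns, for even and odd $l<2T$ respectively. Their ranges are orthogonal. Outside an event of probability $o(1)$,
$$\bar UG=\Gamma^{-1}H+R_1,\qquad\bar VH=\Gamma^{-1}G\Sigma+R_2,\qquad\|R_1\|_F,\|R_2\|_F\le\Gamma^{-1},$$
where $\Sigma$ is a shift matrix.

*Triangular truncation.* For $j\ge0$, let $P_j$ project onto the left singular vectors of $G$ with singular values in $[2^j,2^{j+1})$. Define $Q_j$ from $H$ in the same way. Let $P_E=\sum_jP_j$ and $P_F=\sum_jQ_j$. Since $b$ is a column of $G$ orthogonal to the others, $P_0b=b$.

Set $X_0=\sum_{l>j}Q_l\bar UP_j$. We have
$$\bar UP_E=\Gamma^{-1}HG^\dagger P_E+R_1G^\dagger P_E.$$
The difference $\bar UP_E-X_0$ retains the block $(I-P_F)(\cdot)P_E$ and the block diagonals $\sum_{j\ge r}Q_{j-r}(\cdot)P_j$ for $r\ge0$. For the first summand, these have operator norms at most $1/\Gamma$ and $2^{1-r}/\Gamma$ respectively. For the second, their total Frobenius norm is at most $1/\Gamma$. Thus
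$$\|\bar UP_E-X_0\|_{\rm op}\le6/\Gamma=\delta^2.$$

Put $X=X_0/(1+\delta)$, and construct $Y$ from $\bar V$ in the same way. Both have norm less than one and satisfy the stated approximation. Ordering basis vectors by $j$, with $b$ first, makes them a causal pair.

*The determinant.* Let $Z=P_F\bar UP_E$. Then $\|X\|_F\le\|Z\|_F\le\sqrt K$, and the singular values satisfy
$$s_j(X)\le\frac{s_j(Z)+\delta^2}{1+\delta}\le\max\{s_j(Z),\delta\}.$$
Write $J(X)=\frac12\|X\|_F^2+\sum_j\varphi(s_j(X))$, where $\varphi(s)=-\frac12\ln(1-s^2)-\frac12s^2$. This function is increasing, and $\varphi(s)\le s^4$ on $[0,\frac12]$. Singular values at most $\delta$ therefore contribute at most $\delta^2K$ to the sum. The others are dominated by those of $Z$. The argument for $Y$ is identical. ∎

### D.4 The cost of a causal pair

**Lemma 10.** For a causal pair, let $\tilde u=b+pY\tilde v$ and $\tilde v=X\tilde u$. Put $c=1/(1-p^2)$ and
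$$\beta_*=c\big[\|\tilde u\|^2-\|X\tilde u\|^2+p^2(\|\tilde v\|^2-\|Y\tilde v\|^2)\big].$$
Then $J(X)\ge\frac c2\ln\frac1{\beta_*}$. If $p>0$, then also $J(X)+J(Y)\ge\frac1{1-p}\ln\frac{p^2}{\beta_*}$.

*Proof.* Let $P$ project onto a nonempty initial segment of the basis. Set $\alpha=c-\|P\tilde u\|^2$ and $\beta=c-\|P\tilde v\|^2$. Let $D_X=I-X^\top PX$ and $D_Y=I-Y^\top PY$.

Causality gives $PX=PXP$, $PY=PYP$ and $Y^\top b=0$. Consequently,
$$\beta-\alpha=\|P\tilde u\|_{D_X}^2>0,\qquad\alpha-p^2\beta=p^2\|P\tilde v\|_{D_Y}^2\ge0.\tag{11}$$
As basis vectors are added, $(\alpha,\beta)$ follows a decreasing staircase path starting at $(c-1,c)$. Adding the two identities in (11) shows that the final value of $\beta$ is $\beta_*$.

Adding a basis vector $\xi\in F$ subtracts $xx^\top$ from $D_X$, where $x=X^\top\xi=Px$. It lowers $\beta$ to $\beta'=\beta-(x^\top P\tilde u)^2$. By Cauchy–Schwarz, $\det D_X$ is multiplied by
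$$1-x^\top D_X^{-1}x\le1-\frac{\beta-\beta'}{\beta-\alpha}=\frac{\beta'-\alpha}{\beta-\alpha}.$$
Likewise, a vector of $E$ that lowers $\alpha$ to $\alpha'<\alpha$ multiplies $\det D_Y$ by at most $(\alpha'-p^2\beta)/(\alpha-p^2\beta)$. Both determinants start at one and never increase. Along the path, therefore,
$$2J(X)\ge\int\frac{-d\beta}{\beta-\alpha},\qquad2J(Y)\ge\int\frac{-d\alpha}{\alpha-p^2\beta}.$$
By (11), $\beta-\alpha\le\beta/c$. This proves the first claim.

For the second claim, use
$$\frac{-d\beta}{\beta-\alpha}=-d\ln(\beta-\alpha)+\frac{-d\alpha}{\beta-\alpha}$$
and the Cauchy–Schwarz bound
$$\frac{p^2}{p^2(\beta-\alpha)}+\frac1{\alpha-p^2\beta}\ge\frac{(1+p)^2}{(1-p^2)\alpha}.$$
Initially $\beta-\alpha=1$ and $\alpha\ge p^2$. At the end, both $\beta-\alpha$ and $\alpha$ lie in $(0,\beta_*]$. Hence
$$2J(X)+2J(Y)\ge\ln\frac1{\beta_*}+\frac{1+p}{1-p}\ln\frac{p^2}{\beta_*}\ge\frac2{1-p}\ln\frac{p^2}{\beta_*}.\qquad∎$$

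**Proof of Proposition 5.** Fix $K$, and let $\delta=\min\{\varepsilon,K^{-1/2},\frac12\}$. Condition on a transcript for which Lemma 9 holds. Let $\sigma^2=\operatorname{Var}((u,v)\mid\Pi)$.

Consider the linear system (8) with $\bar U,\bar V$ in place of $U,V$. Its inverse has norm at most $C_p$, because $\bar U$ and $\bar V$ are contractions. The conditional mean of $(u,v)$ satisfies each equation up to an error of $\sigma$. The pair $(\tilde u,\tilde v)$ satisfies them up to $C_p\delta$. Thus
$$\mathbb E\big[\|u-\tilde u\|^2+\|v-\tilde v\|^2\mid\Pi\big]\le C_p(\sigma^2+\delta^2).$$
Since $U$ is orthogonal,
$$\|\tilde u\|^2-\|\bar U\tilde u\|^2=\operatorname{Var}(U\tilde u\mid\Pi)\le\mathbb E\big[\|U\tilde u-\tilde v\|^2\mid\Pi\big]\le C_p(\sigma^2+\delta^2).$$
Comparing $pV\tilde v$ with $\tilde u-b$ gives the same bound for $p^2(\|\tilde v\|^2-\|\bar V\tilde v\|^2)$. Replacing $\bar U,\bar V$ by $X,Y$ changes these expressions by at most $C_p\delta$. Therefore $\beta_*\le C_p(\sigma^2+\varepsilon)$.

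Let $D_A$ and $D_B$ be the relative entropies of the two posteriors with respect to the prior. Their expectations are $mI_A$ and $mI_B$. Lemmas 6(b), 9 and 10 give
$$\frac{D_A}m\ge\frac c2\ln\frac1{\sigma^2+\varepsilon}-C_p-o(1).$$
For $p>0$, they give the same bound for $(D_A+D_B)/m$, with $\frac1{1-p}$ in place of $\frac c2$.

The right sides are bounded uniformly in $K$ and in the transcript. On the exceptional event, of probability $O(1/K)+o(1)$, use $D_A,D_B\ge0$. Take expectations and apply Jensen's inequality with $\mathbb E\sigma^2\le\varepsilon$. Then let $m\to\infty$, followed by $K\to\infty$. ∎

### D.5 Proof of Theorem 4

**The instance.** Alice is node $i$, and Bob simulates all other nodes. Index their blocks by $1$ and $2$, as in B.1. The singular value decomposition gives invertible matrices $T_1,T_2$ such that $T_l^\top M_{ll}T_l=I$ and $T_1^\top M_{12}T_2$ is rectangular diagonal with entries $-c_j$, where $c_j=\cos\theta_{ij}$. For rows without a partner, put $c_j=0$ and $t_{ij}=1$. Define
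$$p_j=\frac{t_{ij}-1}{t_{ij}+1},\qquad\text{so that}\qquad c_j=\frac{2\sqrt{p_j}}{1+p_j}.$$

Write $z_1=T_1\xi$ and $z_2=T_2\zeta$, with rows $\xi_j,\zeta_j\in\mathbb R^m$. Alice receives independent random reflections $U_j$. For part (i), Bob receives one more independent reflection $V$, and we set $V_j=V$ for all $j$. Let $\mathcal P_l$ be the orthogonal projection onto $\mathcal E_l$, where
$$\mathcal E_1=\{T_1\xi:U_j\xi_j=\xi_j\ \forall j\},\qquad\mathcal E_2=\{T_2\zeta:V_j\zeta_j=\zeta_j\ \forall j\}.$$
Define a deterministic matrix $D$ by
$$\langle D,z\rangle=\kappa\sum_{j\le r_i}\frac{2\langle b,\xi_j\rangle}{1+p_j}-\kappa\sum_{j:\,c_j>0}c_j\langle b,\zeta_j\rangle.$$
Choose $\kappa>0$, independent of $m$, so that $\mu\|D\|^2\le2$.

Party $l$ has total loss $n\mu\,\phi_l$, where
$$\phi_l(x)=\tfrac12\|\mathcal P_l(A_lx+D_l)\|^2.$$
Since all $V_j$ coincide, $\mathcal E_2$ consists of the matrices whose rows are fixed by $V$. So $\mathcal P_2$ acts row by row, and Bob's loss splits into one term for each of his nodes. All resulting losses satisfy Assumption 1.

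**Its solution.** We have $x^*=-A^\top z^*$ with $z_l^*=\mathcal P_l(A_lx^*+D_l)$. Hence $z^*$ minimizes $\frac12\|z\|_M^2-\langle D,z\rangle$ over $\mathcal E_1\times\mathcal E_2$. This problem separates over $j$. Dropping that index, its optimality conditions are
$$\xi=\frac{I+U}2\Big(c\zeta+\frac{2\kappa}{1+p}b\Big),\qquad\zeta=\frac{I+V}2\,c(\xi-\kappa b).$$
With $(u,v)$ from (8), the solution is
$$\xi=\kappa(u+v),\qquad\zeta=\kappa\sqrt p\,(v+Vv).$$
Indeed, the two vectors being projected are then $\frac{2\kappa}{1+p}(u+pv)$ and $\kappa c(v+pVv)$, and $U$ exchanges $u$ and $v$.

Moreover, $\xi-\frac{1+p}2c\zeta=\kappa\big(b+(1-p)v\big)$. So $(u_j,v_j)$ is an affine function of $\xi_j$ and $c_j\zeta_j$. The row $\xi_j$ is a linear function of $A_1^\top z_1^*$, because $A_1$ has full row rank. The vector $c_j\zeta_j$ is row $j$ of $-T_1^\top A_1(A_2^\top z_2^*)$. All coefficients are independent of $m$.

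**Accuracy makes each chain public.** By accuracy and smoothness,
$$\mathbb E\|\nabla\phi_1(\hat x)+\nabla\phi_2(\hat x)+\hat x\|^2\le C\varepsilon.$$
Given $\Pi$, the output is fixed and the two gradients are independent. Their conditional variances add, so each has expectation at most $C\varepsilon$. Also $\|\nabla\phi_l(\hat x)-A_l^\top z_l^*\|\le C\|\hat x-x^*\|$. It follows that
$$\mathbb E\operatorname{Var}((u_j,v_j)\mid\Pi)\le C\varepsilon\qquad\text{for all }j\le r_i.$$

**Part (i).** Given the preceding transcript, Bob's bits are independent of Alice's input. The chain rule and independence of the $U_j$ therefore give
$$\sum_jI(U_j;\Pi)\le I((U_j)_j;\Pi)\le B_i\ln2.$$
Similarly, $I(V;\Pi)=O(m)$. Apply Proposition 5 to each $j$, treating the other reflections as private coins. Summing over $j$ proves (i), since
$$\frac1{2(1-p_j^2)}=\frac{(1+t_{ij})^2}{8t_{ij}}.$$

**Part (ii).** Bob is now a single node, so we may take the $V_j$ independent. Then also $\sum_jI(V_j;\Pi)\le B_2\ln2$.

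For each row of Bob with $c_j=0$, add $2\kappa\langle b,\zeta_j\rangle$ to $\langle D,z\rangle$, decreasing $\kappa$ if needed. That row becomes $\zeta_j=\kappa(b+V_jb)$. Since $A_2$ has full row rank, its expected conditional variance is also at most $C\varepsilon$.

By Proposition 5, each pair of rows with $c_j>0$ contributes $\frac1{1-p_j}=\frac{1+t_{1j}}2$ to the coefficient of $\ln\frac1\varepsilon$. Each remaining row of either party contributes $\frac12$, by the case $p=0$. These contributions sum to $\mathcal R_1+\mathcal R_2$. ∎
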